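# Minimax and adaptive Laguerre estimation under multiplicative censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the density $f\in\mathbb L^2(\mathbb R^+)$ of nonnegative i.i.d. variables $X_i$ from $Y_i=X_iU_i$, where the $U_i$'s are independent uniform variables on $[0,1]$. Without any moment assumption, we determine the minimax rate of the integrated squared risk on Sobolev-Laguerre balls of every index $s>0$. It is $n^{-2s/(3s+3)}$ for $s\le1$, $n^{-2s/(s+5)}$ for $1\le s<2$, $n^{-4/7}(\log n)^{2/7}$ for $s=2$ and $n^{-2s/(2s+3)}$ for $s>2$. One data-driven estimator reaches all these rates, and also the exact minimax constant when $s>2$. For $s<1$, no linear estimator reaches the rate. We also find the minimax rates for the observations $(X_i+V_i)U_i$ and $X_iU_i+V_i$, when $V_i$ has a known Gamma distribution with integer shape $r$. These two rates differ as soon as $r\ge2$.

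**Keywords.** Adaptive estimation. Laguerre basis. Minimax risk. Multiplicative censoring. Pinsker constant.

**MSC2020.** 62G07, 62C20

## 1. Introduction

This paper determines how well a density on $\mathbb R^+$ can be recovered from multiplicatively censored data, when its regularity is measured in the Laguerre basis. Let $X_1,\dots,X_n$ be i.i.d. with unknown density $f\in\mathbb L^2(\mathbb R^+)$.

In our first model, the data are
$$Y_i=X_iU_i,\qquad i=1,\dots,n,\tag{1}$$
with $(U_i)$ i.i.d., uniform on $[0,1]$ and independent of $(X_i)$. The model goes back to Vardi (1989), and Laguerre projection estimators were studied for it by Belomestny *et al.* (2016, corrected in 2017). Our starting point is Theorem 4.1 of Comte and Genon-Catalot (2017), which builds on Comte and Dion (2017). If $\mathbb EX_1<\infty$, it bounds the risk of a data-driven projection estimator by
$$C_1\inf_{m\le\sqrt n}\Big(\|f-f_m\|^2+\kappa\frac{m\log(m+2)}n(1+m\,\mathbb EX_1)\Big)+\frac{C_2}n,\tag{2}$$
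where $f_m$ is the projection of $f$ on the first $m$ Laguerre functions. For densities with bounded mean in a Sobolev-Laguerre ball of index $s$, this gives the rate $(\log n/n)^{s/(s+2)}$. Without a moment condition, their rate is $n^{-s/(s+3)}$ and is not adaptive.

As we recall it, the journal version, Comte and Genon-Catalot (2018), refines the variance bounds under moment conditions. We could not consult it. We therefore claim no novelty for a variance bound of order $m^{3/2}/n$ under such conditions, nor for the resulting upper rate $n^{-2s/(2s+3)}$. For direct observations, optimal Laguerre rates are given by Comte *et al.* (2020). In model (1), Mellin methods are minimax for the pointwise risk (Belomestny and Goldenshluger (2020)) and for a weighted risk on Mellin-Sobolev balls (Brenner Miguel *et al.* (2021)). The latter authors note that their approach to the unweighted risk excludes uniform noise.

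We obtain the following results for model (1).

- An oracle inequality holds for every square integrable density. It involves the exact risks of the competing estimators, has leading constant arbitrarily close to one, and implies the bound (2) up to a numerical factor (Theorem 3.1).
- We find the minimax rate for every $s>0$ and reach it adaptively with no loss (Theorem 3.2). The rate has elbows at $s=1$ and $s=2$. Below $s=1$, linear estimators lose a power of $n$ (Proposition 3.3).
- For $s>2$, we compute the exact asymptotic minimax risk, and the same estimator attains it (Theorem 3.3).

Next, we consider the two combined models of Comte and Genon-Catalot (2017):
$$W_i=(X_i+V_i)U_i,\qquad i=1,\dots,n,\tag{3}$$
$$T_i=X_iU_i+V_i,\qquad i=1,\dots,n.\tag{4}$$
Here $(V_i)$ is i.i.d. and independent of the other sequences. We take its law to be a known $\Gamma(r,\lambda)$ with integer shape $r\ge1$. Their Propositions 6.1 and 6.2 then lead to the rate $n^{-s/(s+2r+2)}$ in both models. We show that the minimax rate is $n^{-s/(s+\gamma)}$, with $\gamma=\max(r+3/2,2r)$ in (3) and $\gamma=r+3/2$ in (4) (Theorem 4.1).

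Several tools are borrowed. Projecting an estimator on a set of densities is due to Gajek (1986); see also Glad *et al.* (2003). Selecting among Pinsker (1980) filters on a small held-out sample follows Rigollet and Tsybakov (2007). The route to exact lower bounds through the van Trees inequality is that of Belitser and Levit (1995). The effect of tails on rates is known for direct observations (Juditsky and Lambert-Lacroix (2004), Goldenshluger and Lepski (2014)), as is the possible suboptimality of linear estimators (Donoho *et al.* (1996)).

Section 2 gives the inequalities for Laguerre functions on which the paper rests. Section 3 treats model (1), and Section 4 treats models (3) and (4). Section 5 contains some remarks and Section 6 the proofs. Three classical inequalities are recalled in the Appendix.

## 2. Laguerre functions and Sobolev-Laguerre balls

### 2.1. The basis

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $\mathbb L^2=\mathbb L^2(\mathbb R^+)$. With $L_j$ the Laguerre polynomials, the functions $\varphi_j(x)=\sqrt2L_j(2x)e^{-x}$, $j\ge0$, form an orthonormal basis, and $|\varphi_j|\le\sqrt2$. Put $a_j(h)=\langle h,\varphi_j\rangle$. Let $P_m$ be the orthogonal projection on $S_m=\mathrm{span}(\varphi_0,\dots,\varphi_{m-1})$, and let $f_m=P_mf$.

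**Lemma 2.1.** *Let $t\in S_m$ with $\|t\|\le1$, and set $\rho_m(x)=\min(m/x,m^2)$. For all $x>0$ and $k\ge0$,*
$$\int_0^\infty y\,t'(y)^2dy\le2m,\qquad t(x)^2\le\min\big(2m,\sqrt{8m/x}\big),\qquad (xt'(x))^2\le4m^{3/2}\sqrt{(2x)\wedge m},\tag{5}$$
$$t^{(k)}(x)^2\le C_k\,\rho_m(x)^{k+1/2},\qquad\int_0^\infty\rho_m^{-k}\,(t^{(k)})^2\le C_k,\tag{6}$$
*where $C_k$ depends only on $k$.*

### 2.2. The balls

For real $s>0$ and $D>0$, set $|h|_s^2=\sum_jj^sa_j^2(h)$ and
$$\mathcal F^s(D)=\{f\in\mathbb L^2:\ f\text{ is a density},\ |f|_s^2\le D\}.$$
On this class, $\|f-f_m\|^2\le Dm^{-s}$. The density $f_*(x)=e^{-x}$ has $|f_*|_s=0$, so it belongs to every ball. We write $\mu(f)=\int\sqrt x f(x)dx$. The index $s$ controls tails as well as smoothness.

**Lemma 2.2.** *If $X$ has density $f\in\mathcal F^s(D)$, then, with $C=C(s,D)$,*
$$\mathbb E\sqrt{X\wedge m}\le Cm^{1-s/2}\quad(1<s<2),\qquad \mathbb E\sqrt{X\wedge m}\le C\sqrt{\log(m+1)}\quad(s=2),$$
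$$\mathbb E\big[\sqrt X\,\mathbf 1_{X>a}\big]\le C(1+a)^{1-(s\wedge4)/2}\quad(s>2,\ a\ge0).$$

For an estimator $\hat f$ and a class $\mathcal F$, put $\mathcal R_n(\hat f,\mathcal F)=\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|^2$. The minimax risk $\mathcal R_n(\mathcal F)$ is its infimum over all estimators.

## 3. Estimation of $f$ from the $Y_i$'s

### 3.1. Preliminary identities

The density of $Y_1$ is $f_Y(y)=\int_y^\infty f(x)x^{-1}dx$, so $yf_Y(y)\le1$. For $t\in S_m$, set $\Psi t(y)=(yt(y))'$. Then $\mathbb E[\Psi t(Y_1)\mid X_1]=t(X_1)$. As in Comte and Genon-Catalot (2017), the same identity applied to $t^2$ gives
$$\mathbb E[\Psi t(Y_1)^2]=\mathbb E[t(X_1)^2]+\mathbb E[Y_1^2t'(Y_1)^2].\tag{7}$$
The last term is at most $\int yt'(y)^2dy$. Hence (5) yields, for every density $f$,
$$\mathbb E[\Psi t(Y_1)^2]\le4m\|t\|^2,\qquad\|\Psi t\|_\infty\le4m\|t\|,\qquad t\in S_m.\tag{8}$$

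### 3.2. Estimators and upper risk bounds

The projection estimator is
$$\hat f_m=\sum_{j<m}\hat a_j\varphi_j,\qquad\hat a_j=\frac1n\sum_{i=1}^n\Psi\varphi_j(Y_i).\tag{9}$$
Its risk equals $\|f-f_m\|^2+\Sigma_m(f)/n$, where $\Sigma_m(f)=\sum_{j<m}\mathrm{Var}\,\Psi\varphi_j(Y_1)$. Let $c_*=4\sqrt2/(9\pi)$.

**Proposition 3.1.** *For every density $f\in\mathbb L^2$,*
$$\Sigma_m(f)\le2m+4m^{3/2}\,\mathbb E\sqrt{X_1\wedge m}\le6m^2.\tag{10}$$
*If $\mu(f)<\infty$, then $m^{-3/2}\Sigma_m(f)\to c_*\mu(f)$. For $s>2$, this convergence is uniform on $\mathcal F^s(D)$.*

For heavy tails, we need a nonlinear correction. Let $\Pi$ be the projection on the closed convex set $\{g\in\mathbb L^2:g\ge0,\ \int g\le1\}$. Explicitly, $\Pi g=(g-c)_+$, where $c\ge0$ is the smallest value for which the integral is at most one. Set
$$\hat f_m^+=P_m\Pi\hat f_m.$$

**Proposition 3.2.** *There is a numerical constant $C$ such that, for every density $f\in\mathbb L^2$ and every $m\le n$,*
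$$\mathbb E\|\hat f_m^+-f\|^2\le3\|f-f_m\|^2+C\frac m{n^{2/3}}.$$

To reach exact constants, we also use the filtered estimators
$$\hat f_{m,\beta}=\sum_{j<m}\big(1-(j/m)^\beta\,\mathbf 1_{j\ge\sqrt m}\big)\hat a_j\varphi_j,\qquad\beta>0.$$

### 3.3. Adaptive estimation

Let $n\ge2$, $0<\varepsilon\le1/3$, $n_2=\lceil\varepsilon n\rceil$ and $n_1=n-n_2$. For $1\le m\le n_1$, let $\mathcal G_m$ be the list of the $m+2$ estimators
$$\hat f_m,\qquad\hat f_m^+,\qquad\hat f_{m,k/\sqrt m}\quad(1\le k\le m),$$
all computed from the first $n_1$ observations. Let $(\tilde m,\tilde f)$ minimize
$$\|g\|^2-\frac2{n_2}\sum_{i>n_1}\Psi g(Y_i)+\mathrm{pen}(m)\qquad\text{over }m\le n_1,\ g\in\mathcal G_m,\tag{11}$$
where
$$\mathrm{pen}(m)=\frac{16}\varepsilon(2d_m+d_m^2),\qquad d_m=\frac{5m\log(m+2)}{n_2}.$$
This penalty contains no unknown quantity.

**Theorem 3.1.** *For every density $f\in\mathbb L^2$,*
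$$\mathbb E\|\tilde f-f\|^2\le\min_{m\le n_1}\min_{g\in\mathcal G_m}\Big\{\frac{1+\varepsilon}{1-\varepsilon}\,\mathbb E\|g-f\|^2+5\,\mathrm{pen}(m)\Big\}.\tag{12}$$

**Remark 3.1.** Take $\varepsilon=1/3$ and $g=\hat f_m$. By (10), the risk of $\tilde f$ is at most a numerical constant times
$$\inf_{m\le\sqrt n}\Big(\|f-f_m\|^2+\frac{m^{3/2}\,\mathbb E\sqrt{X_1\wedge m}}n+\frac{m\log(m+2)}n\Big).$$
Since $2m^{3/2}\sqrt x\le m+m^2x$, this implies the bound (2) up to a numerical factor. No moment is needed, and the logarithm only affects a term of lower order.

### 3.4. Optimality

In this subsection, $\tilde f$ is computed with $\varepsilon=1/\log n$, for $n\ge21$. It depends on neither $s$ nor $D$. Define
$$\phi_n(s)=\begin{cases}n^{-2s/(3s+3)},&0<s\le1,\\ n^{-2s/(s+5)},&1<s<2,\\ n^{-4/7}(\log n)^{2/7},&s=2,\\ n^{-2s/(2s+3)},&s>2.\end{cases}$$

**Theorem 3.2.** *Let $s,D>0$. There are constants $c,C>0$, depending on $s$ and $D$, such that for $n$ large enough*
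$$c\,\phi_n(s)\le\mathcal R_n(\mathcal F^s(D))\le\mathcal R_n(\tilde f,\mathcal F^s(D))\le C\,\phi_n(s).$$
*On the class $\mathcal F^s(D)\cap\{\mu(f)\le M\}$, with $M>\mu(f_*)=\sqrt\pi/2$, the same holds for every $s>0$ with the rate $n^{-2s/(2s+3)}$ and constants that also depend on $M$.*

Call an estimator *linear* if it has the form $n^{-1}\sum_i\Phi(Y_i)$ for a measurable map $\Phi:\mathbb R^+\to\mathbb L^2$, which may depend on $n$, $s$ and $D$.

**Proposition 3.3.** *For $0<s\le1$ and $D>0$, the minimax risk on $\mathcal F^s(D)$ among linear estimators is of exact order $n^{-s/(s+2)}$.*

For $s<1$, the correction $\Pi$ therefore gains a power of $n$ over every linear method.

To state the exact constant, put
$$Q_s(\Delta,\mu)=\Big(\frac{(2s+3)\Delta}3\Big)^{3/(2s+3)}\Big(\frac{s\,c_*\mu}{s+3}\Big)^{2s/(2s+3)}.$$

**Theorem 3.3.** *Let $s>2$ and $D>0$. As $n\to\infty$, both $\mathcal R_n(\mathcal F^s(D))$ and $\mathcal R_n(\tilde f,\mathcal F^s(D))$ are equivalent to $C^*(s,D)\,n^{-2s/(2s+3)}$, where*
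$$C^*(s,D)=\sup_{f\in\mathcal F^s(D)}Q_s\big(D-|f|_s^2,\ \mu(f)\big)\in(0,\infty).$$

The supremum expresses a trade-off. Part of the radius is spent on a density with large $\mu(f)$, which raises the noise level. The rest is spent on oscillations around that density.

## 4. Two noises combined

### 4.1. Projection estimators and risk bound

Let $V_1$ have density $\lambda^rx^{r-1}e^{-\lambda x}/(r-1)!$, with $r\ge1$ an integer, and let $\partial$ denote differentiation. For $t\in S_m$, $r$ integrations by parts give $\mathbb E[(1-\partial/\lambda)^rt(x+V_1)]=t(x)$. We now set
$$\Psi t=\partial\big(x(1-\partial/\lambda)^rt\big)\ \text{ in model (3)},\qquad\Psi t=(1-\partial/\lambda)^r\partial(xt)\ \text{ in model (4)}.$$
Evaluated at one observation, $\Psi t$ has mean $\langle t,f\rangle$. Formula (9), applied to the $W_i$'s or the $T_i$'s, then gives the estimators of Comte and Genon-Catalot (2017, Section 6).

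We call model (3) with $r\ge2$ the *boundary case*, and set $\gamma=\gamma'=2r$ there. The other cases are called *regular*, and for them $\gamma=r+3/2$ and $\gamma'=r+5/4$.

**Proposition 4.1.** *There is $C=C(r,\lambda)$ such that, for every density $f\in\mathbb L^2$,*
$$\mathbb E\|\hat f_m-f\|^2\le\|f-f_m\|^2+Cm^\gamma/n.$$
*Moreover, for $t\in S_m$ with $\|t\|=1$, we have $\mathbb E[(\Psi t)^2]\le Cm^{\gamma'}$ and $\|\Psi t\|_\infty^2\le Cm^{2r+1}$.*

### 4.2. Minimax rates and adaptation

Define $\tilde f$ by (11) with the present observations, $\varepsilon=1/3$, $\mathcal G_m=\{\hat f_m\}$ and
$$\mathrm{pen}(m)=\kappa\Big(\frac{m^{\gamma'}\log(m+2)}n+\frac{m^{2r+1}\log^2(m+2)}{n^2}\Big).$$

**Theorem 4.1.** *There is $\kappa_0(r,\lambda)$ such that the following holds in models (3) and (4), for all $\kappa\ge\kappa_0$ and $s,D>0$.*

1. *The minimax risk $\mathcal R_n(\mathcal F^s(D))$ is of exact order $n^{-s/(s+\gamma)}$.*
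2. *In the regular cases, $\tilde f$ reaches this rate. In the boundary case, it reaches $(\log n/n)^{s/(s+2r)}$.*
3. *In the boundary case with $s\ge1$, this logarithm is necessary for adaptation. If an estimator has risk $O(n^{-a})$ at $f_*$ for some $a>s/(s+2r)$, then its maximal risk on $\mathcal F^s(D)$ is at least $c(\log n/n)^{s/(s+2r)}$ for some $c>0$ and all large $n$.*

## 5. Concluding remarks

The order of the two noises matters because of the origin, where Laguerre functions oscillate fastest. For $r\ge2$, the density of $T_1$ vanishes there, while that of $W_1$ does not.

We use no earlier lower bound. In particular, the bound of order $n^{-s/(s+1)}$, up to logarithms, quoted for direct observations in Comte and Genon-Catalot (2017, Theorem 3.1) cannot hold as stated; compare the correction by Belomestny *et al.* (2017). Indeed, for $s>1$ the densities in $\mathcal F^s(D)$ are uniformly bounded, so (5) bounds the direct variance by $C\sqrt m/n$.

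We do not obtain exact constants for $s\le2$ or in the combined models. The purely additive model is not treated here.

## 6. Proofs

Constants $c,C$ may change from line to line and never depend on $m$ or $n$. We write $A\asymp B$ if $cB\le A\le CB$, and $C_c^\infty$ for the smooth functions with compact support in $(0,\infty)$. For a linear functional $\ell$ on $S_m$, we often use
$$\sum_{j<m}\ell(\varphi_j)^2=\sup\{\ell(t)^2:\ t\in S_m,\ \|t\|=1\}.$$

### 6.1. Formulae, and proofs of Lemmas 2.1 and 2.2

Let $\mathcal Lt=-(xt')'+xt$. The differential equation and the recurrences of the Laguerre polynomials (Szegő (1975), Section 5.1) give
$$\mathcal L\varphi_j=(2j+1)\varphi_j,\qquad\varphi_j'=-\varphi_j-2\sum_{k<j}\varphi_k,$$
$$2x\varphi_j=-(j+1)\varphi_{j+1}+(2j+1)\varphi_j-j\varphi_{j-1},\qquad2x\varphi_j'=(j+1)\varphi_{j+1}-\varphi_j-j\varphi_{j-1}.\tag{13}$$
Hence $-2(x\varphi_j')'=(j+1)\varphi_{j+1}+(2j+1)\varphi_j+j\varphi_{j-1}$. Also, $a_j(\mathcal Lg)=(2j+1)a_j(g)$ for $g\in C_c^\infty$.

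*Proof of Lemma 2.1.* These formulae and the triangle inequality give
$$\|t'\|\le2m,\qquad\|xt'\|\le m,\qquad\|(xt')'\|\le2m.$$
Integration by parts gives $\int x(t'^2+t^2)=\langle\mathcal Lt,t\rangle\le2m$. We have $t^2\le2m$ because $|\varphi_j|\le\sqrt2$, and
$$t(x)^2=-2\int_x^\infty tt'\le2\Big(\int_x^\infty t'^2\Big)^{1/2}\le2\sqrt{2m/x}.$$
For $u=xt'$, we have $\int_0^xu^2\le\min(2mx,m^2)$. Thus $u(x)^2=2\int_0^xuu'\le4m\min(\sqrt{2mx},m)$. This proves (5).

On $(0,1/m]$ we have $\rho_m=m^2$. There, (6) follows from $t^{(k)}\in S_m$ and $\|t^{(k)}\|\le(2m)^k$. On $[1/m,\infty)$, the cases $k=0,1$ follow from (5). Put $\bar t=(xt')'/(2m)$, which lies in the unit ball of $S_{m+1}$. Differentiating $k$ times gives $xt^{(k+2)}+(k+1)t^{(k+1)}=2m\,\bar t^{(k)}$. For $x\ge1/m$ we have $1/x\le\rho_m^{1/2}$, so
$$|t^{(k+2)}|\le(k+1)\rho_m^{1/2}|t^{(k+1)}|+2\rho_m|\bar t^{(k)}|.$$
As $\rho_m\le\rho_{m+1}\le4\rho_m$, both parts of (6) follow by induction on $k$, simultaneously for all $m$. □

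*Proof of Lemma 2.2.* Consider the inequality
$$\int(1+x)^sh^2\le C\sum_j(1+j)^sa_j^2(h).$$
It holds for $s=0$. It holds for $s=4$ by two applications of the first formula in (13). By interpolation of weighted $L^2$ spaces (Bergh and Löfström (1976), Theorem 5.4.1), it holds for $0\le s\le4$. For $f\in\mathcal F^s(D)$, the sum is at most $2+2^sD$. The Cauchy-Schwarz inequality now gives
$$\mathbb Ew(X)\le C\Big(\int w(x)^2(1+x)^{-(s\wedge4)}dx\Big)^{1/2}.$$
Take $w(x)=\sqrt{x\wedge m}$ or $w(x)=\sqrt x\,\mathbf 1_{x>a}$. □

### 6.2. Proof of Proposition 3.1

Let $N_m(y)=\sum_{j<m}y^2\varphi_j'(y)^2$. By (7),
$$\Sigma_m(f)=\mathbb EN_m(Y_1)+\sum_{j<m}\mathrm{Var}\,\varphi_j(X_1),$$
and the last sum lies in $[0,2m]$. By (5), $N_m(y)\le4m^{3/2}\sqrt{(2y)\wedge m}$. Since $\mathbb E[2Y_1\mid X_1]=X_1$, Jensen's inequality gives (10).

Next, $\varphi_j'(y)=-\varphi_j(y)-2\sqrt2e^{-y}L_{j-1}^{(1)}(2y)$, with $L^{(\alpha)}_j$ the generalized Laguerre polynomials. Fejér's formula (Szegő (1975), Theorem 8.22.1) states that
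$$e^{-z/2}L_j^{(\alpha)}(z)=\pi^{-1/2}z^{-\alpha/2-1/4}j^{\alpha/2-1/4}\cos\big(2\sqrt{jz}-\tfrac{\alpha\pi}2-\tfrac\pi4\big)+O(j^{\alpha/2-3/4}),$$
uniformly on compact subsets of $(0,\infty)$. On such sets, therefore,
$$y^2\varphi_j'(y)^2=\frac{2\sqrt2}\pi\sqrt{jy}\,\cos^2\big(\sqrt{8jy}-\tfrac{3\pi}4\big)+O(1).$$
The main term has a bounded derivative in $j\ge1$, so its sum may be replaced by an integral with error $O(m)$. Write $\cos^2\theta=(1+\cos2\theta)/2$. The oscillating part integrates to $O(m)$, by parts. Hence, locally uniformly,
$$m^{-3/2}N_m(y)\to\frac{2\sqrt2}{3\pi}\sqrt y.$$
Moreover $m^{-3/2}N_m(y)\le4\sqrt{2y}$ and $\mathbb E\sqrt{Y_1}=2\mu(f)/3$. Dominated convergence gives the limit $c_*\mu(f)$.

The contribution of $\{Y_1\notin[1/a,a]\}$ is at most $C(a^{-1/2}+\mathbb E[\sqrt{X_1}\mathbf 1_{X_1>a}])$. Uniformity for $s>2$ thus follows from Lemma 2.2. □

### 6.3. Proof of Proposition 3.2

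Let $Z=\hat f_m-f_m$ and $\delta=mn^{-2/3}$. For fixed $x$, $Z(x)$ is the centered empirical mean of $\Psi K_x$, where $K_x=\sum_{j<m}\varphi_j(x)\varphi_j$. By (5), $\|K_x\|^2\le\sqrt{8m/x}$. By (8),
$$\mathbb EZ(x)^2\le\sigma^2(x):=4m\|K_x\|^2/n\le C\delta^{3/2}x^{-1/2}.$$
Rosenthal's inequality, (8) and $m\le n$ give
$$\mathbb EZ(x)^6\le C\big(\sigma^6(x)+n^{-5}(4m)^5\|K_x\|^6\big)\le C\sigma^6(x).$$
Write $Z=Z_1+Z_2$ with $Z_1=Z\mathbf 1_{|Z|>\delta}$. Then $Z_1^2\le\min(Z^2,Z^6/\delta^4)$, so
$$\mathbb E\|Z_1\|^2\le C\int_0^{1/\delta}\delta^{3/2}x^{-1/2}dx+C\int_{1/\delta}^\infty\delta^{1/2}x^{-3/2}dx\le C\delta.$$

Set $u=\Pi\hat f_m-f$, so that $\int|u|\le2$. Since $f$ belongs to the convex set on which $\Pi$ projects,
$$\|u\|^2\le\langle\hat f_m-f,u\rangle\le\|f_m-f+Z_1\|\,\|u\|+2\delta.$$
Hence $\|u\|^2\le2\|f-f_m\|^2+2\|Z_1\|^2+4\delta$. We conclude with $\|\hat f_m^+-f\|^2=\|f-f_m\|^2+\|P_mu\|^2$. □

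### 6.4. Proof of Theorem 3.1

We prove a statement that covers the three models.

**Lemma 6.1.** *Suppose that $\mathbb E[(\Psi t)^2]\le v_m$ and $\|\Psi t\|_\infty\le b_m$ for all unit vectors $t\in S_m$. Suppose that $(v_m)$ and $(b_m)$ are nondecreasing, with $v_m\le v_1m^a$ and $b_m^2\le b_1^2m^a$ for some $a\ge0$. Put*
$$\Lambda_m=(a+3)\log(m+2),\qquad p(m)=\frac{4v_m\Lambda_m}{n_2}+\frac{b_m^2\Lambda_m^2}{2n_2^2}.$$
*If $\mathrm{pen}\ge2p/\varepsilon$, and each $\mathcal G_m$ consists of at most $m+2$ estimators with values in $S_m$ built from the first $n_1$ observations, then (12) holds.*

By (8), Theorem 3.1 is the case $v_m=b_m=4m$, $a=2$.

*Proof.* Condition on the first $n_1$ observations. Let $\nu(t)$ be the centered empirical mean of $\Psi t$ over the others. The criterion (11) equals $\|g-f\|^2-\|f\|^2-2\nu(g)+\mathrm{pen}(m)$.

Fix $m$ and $g\in\mathcal G_m$. For $g'\in\mathcal G_{m'}$, put $\xi(g')=\nu(g'-g)/\|g'-g\|$, with $0/0=0$. Then
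$$2\nu(\tilde f-g)\le\varepsilon\|\tilde f-f\|^2+\varepsilon\|g-f\|^2+\frac2\varepsilon\xi(\tilde f)^2.$$
As $p(m\vee m')\le p(m)+p(m')$, the definition of $\tilde f$ gives
$$(1-\varepsilon)\|\tilde f-f\|^2\le(1+\varepsilon)\|g-f\|^2+2\,\mathrm{pen}(m)+\frac2\varepsilon\sum_{m',g'}\big(\xi(g')^2-p(m\vee m')\big)_+.$$

Let $k=m\vee m'$. By Bernstein's inequality, for $y>0$,
$$\mathbb P\Big(\xi(g')^2>p(k)+\frac{4v_ky}{n_2}+\frac{b_k^2y^2}{2n_2^2}\Big)\le2e^{-\Lambda_k-y}.$$
Integrating in $y$,
$$\mathbb E\big(\xi(g')^2-p(k)\big)_+\le2e^{-\Lambda_k}\Big(\frac{4v_k}{n_2}+\frac{b_k^2}{n_2^2}\Big)\le\frac{2p(1)}{(k+2)^3}.$$
The sum over $(m',g')$ thus has expectation at most $2p(1)\sum_{m'\ge1}(m'+2)^{-2}\le p(m)$. Since $3/(1-\varepsilon)\le5$, (12) follows. □

### 6.5. Tools for the lower bounds

Let $\mathcal Kf$ be the density of one observation. The operator $\mathcal K$ is linear and positive. For $\psi\in C_c^\infty$, define $\mathcal B\psi$ in models (1), (3) and (4) respectively by
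$$-x\psi',\qquad(1+\partial/\lambda)^r(-x\psi'),\qquad-x\,\partial(1+\partial/\lambda)^r\psi.$$
Direct integration gives $\mathcal K\mathcal B\psi=\psi$ and $\int\mathcal B\psi=\int\psi$. We put $r=0$ in model (1). The next lemma is a form of Assouad's argument.

**Lemma 6.2.** *Let $f_0$ be a density. Let finitely many $\psi_I\in C_c^\infty$ have disjoint supports and zero integrals, and put $g_I=\mathcal B\psi_I$. Assume that $|g_I|\le f_0/2$ and $n\int\psi_I^2/\mathcal Kf_0\le C_0$ for all $I$. Then the minimax risk over the densities $f_\omega=f_0+\sum_I\omega_Ig_I$, $\omega_I\in\{0,1\}$, is at least $\frac18e^{-2C_0}\sum_I\|g_I\|^2$.*

*Proof.* We have $\mathcal Kf_\omega\ge\mathcal Kf_0/2$. If $\omega$ and $\omega'$ differ only at $I$, the Kullback divergence between the two sample laws is therefore at most $2C_0$. Hence $\int\min(d\mathbb P_\omega,d\mathbb P_{\omega'})\ge e^{-2C_0}/2$ (Tsybakov (2009), Lemma 2.6). The losses at $f_\omega$ and $f_{\omega'}$, restricted to the support of $\psi_I$, add up to at least $\|g_I\|^2/2$. Average over $\omega$ and sum over $I$. □

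**Lemma 6.3.** *Let $m\ge1$ be real, and let $g\in C_c^\infty$ be supported in $[1/(2m),4m]$. Suppose that $|g^{(k)}(x)|\le c_kH(x)(m/x)^{k/2}$ for all $k\ge0$ and some function $H\ge0$. Then $|g|_s^2\le Cm^s\|H\|^2$, where $C$ depends only on $s$ and $(c_k)$.*

*Proof.* We have
$$(\mathcal Lg)^{(k)}=-xg^{(k+2)}-(k+1)g^{(k+1)}+xg^{(k)}+kg^{(k-1)}.$$
On the support, $x\le4m$ and $1/2\le(m/x)^{1/2}\le2m$. So $\mathcal Lg/m$ satisfies the same hypothesis with other constants, and $\|\mathcal L^pg\|\le C_pm^p\|H\|$ for all integers $p\ge0$. Take $2p\ge s$ and use $j^s\le m^s(1+(j/m)^{2p})$. □

*Perturbations.* Fix a nonzero smooth $\psi$ with compact support in $(0,1)$ and zero integral. Divide $[R,2R]$ into $\lceil\sqrt{mR}\rceil$ cells $I=[x_I,x_I+h]$. For $R\ge1/m$, we have $h\asymp\sqrt{R/m}$ and $h\le R$. Given a height $H>0$, set
$$\psi_I(x)=Hh^{r+1}R^{-1}\psi(y),\qquad y=(x-x_I)/h,\qquad g_I=\mathcal B\psi_I.$$
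We use this construction in three situations:

- model (1) with $1\le R\le m$, where $g_I=-H(x/R)\psi'(y)$;
- models (3) and (4) with $R=1$, where $g_I=-H\lambda^{-r}x\psi^{(r+1)}(y)+O(Hh)$;
- model (3) with $R=h=1/m$, where $g_I=-H\lambda^{-r}\partial_y^r[(1+y)\psi'(y)]+O(Hh)$.

In each situation $|g_I^{(k)}|\le C_kHh^{-k}$. Multiplying $\psi$ by a small constant, we get for large $m$
$$|g_I|\le H/2,\qquad\|g_I\|^2\asymp H^2h,\qquad\|\psi_I\|^2\le CH^2h^{2r+3}R^{-2}.\tag{14}$$
Thus $\sum_I\|g_I\|^2\asymp H^2R$, and Lemma 6.3 gives $|\sum_I\omega_Ig_I|_s^2\le Cm^sH^2R$.

*Base densities.* Fix a smooth $\chi$ with values in $[0,1]$, supported in $[1/2,4]$ and equal to $1$ on $[1,3]$. For $b\ge0$ with $\int b\le1/2$, set
$$f^b=\Big(1-\int b\Big)f_*+b,\qquad\text{so that }|f^b|_s=|b|_s.$$
For $b=H\chi(\cdot/R)$ with $1/m\le R\le m$, we have $\int b\le4HR$, and $|b|_s^2\le Cm^sH^2R$ by Lemma 6.3.

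Below, $\eta>0$ is a small constant. In each use of these constructions, $|f_\omega|_s\le C\eta$ and $\int b\le C\eta$. All the $f_\omega$ then belong to $\mathcal F^s(D)$ once $\eta$ is small enough.

*A bound common to the three models.* Take $f_0=f_*$, $R=1$, $H=\eta m^{-s/2}$ and $m^{s+r+3/2}=n$. Then $\mathcal Kf_*\ge c$ on $[1,2]$, and $n\|\psi_I\|^2\le C$ by (14). Lemma 6.2 gives, for every $s>0$,
$$\mathcal R_n(\mathcal F^s(D))\ge c\,n^{-s/(s+r+3/2)}.\tag{15}$$

### 6.6. Proof of Theorem 3.2

*Upper bounds.* Apply (12) with $m=\lceil\phi_n(s)^{-1/s}\rceil$, so that $\|f-f_m\|^2\le D\phi_n(s)$. For $s\le1$, take $g=\hat f_m^+$ and use Proposition 3.2, noting that $mn^{-2/3}\asymp m^{-s}$. For $s>1$, take $g=\hat f_m$. By (10) and Lemma 2.2, $\Sigma_m(f)$ is at most a constant times
$$m^{(5-s)/2}\quad(1<s<2),\qquad m^{3/2}\sqrt{\log(m+1)}\quad(s=2),\qquad m^{3/2}\quad(s>2).$$
In each case $\Sigma_m(f)/n_1\le Cm^{-s}$. If $\mu(f)\le M$, then $\Sigma_m(f)\le Cm^{3/2}$ for every $s$, and we take $m=\lceil n^{2/(2s+3)}\rceil$ instead.

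In all cases $n^c\le m\le Cn^{2/(2s+3)}$. Hence
$$\mathrm{pen}(m)\le Cm(\log n)^3/n=o(m^{3/2}/n)=o(m^{-s}).\tag{16}$$

*Lower bound for $s>2$, or under $\mu(f)\le M$.* This is (15) with $r=0$. The densities used there satisfy $\mu(f_\omega)=\mu(f_*)+O(H)\le M$ for large $n$.

For the other cases, note that if $f_0\ge F$ on $[R,3R]$, then $\mathcal Kf_0\ge F\log(3/2)$ on $[R,2R]$. By (14),
$$n\int\psi_I^2/\mathcal Kf_0\le Cn\,H^2F^{-1}m^{-3/2}R^{-1/2}.\tag{17}$$
Let $m=\phi_n(s)^{-1/s}$.

*Lower bound for $s<2$.* Take
$$R=m^{s\wedge1},\qquad H=F=\eta(m^sR)^{-1/2},\qquad b=H\chi(\cdot/R),\qquad f_0=f^b.$$
Then $\int b\le4\eta$ and $m^sH^2R=\eta^2$. The right side of (17) equals $C\eta\,n\,m^{-(s+3)/2}/R=C\eta$. Lemma 6.2 gives the lower bound $cH^2R\asymp m^{-s}$.

*Lower bound for $s=2$.* Let $J=\lfloor\log_2m\rfloor$. We use simultaneously all the intervals $[R,2R]$ with $R=2^l$, $0\le l<J$. Set
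$$F_R=\eta J^{-1/2}R^{-3/2},\qquad H_R=\eta m^{-1}(JR)^{-1/2}\le F_R,\qquad b=\sum_RF_R\chi(\cdot/R),\qquad f_0=f^b.$$
Then $\int b\le C\eta$. The supports of the terms of $b$ have bounded overlap and $|\mathcal L[\chi(\cdot/R)]|\le CR$. Hence
$$|b|_2^2\le\|\mathcal Lb\|^2\le C\sum_RF_R^2R^3=C\eta^2.$$
Also $\sum_RH_R^2R=\eta^2m^{-2}$, so Lemma 6.3 gives $|\sum_I\omega_Ig_I|_2\le C\eta$. For every $R$, the right side of (17) equals $C\eta\,nm^{-7/2}J^{-1/2}$, which is bounded. Lemma 6.2 gives the lower bound $cm^{-2}$. □

### 6.7. Proof of Proposition 3.3

Let $m=\lceil n^{1/(s+2)}\rceil$. By (10), the linear estimator $\hat f_m$ gives the upper bound.

For the lower bound, take $R=m$, so that there are $m$ cells of length one, and take $H=\eta m^{-s}$. Let $N=\lceil m^s/2\rceil$. For a set $E$ of $N$ integers in $[m-1,3m]$, put $b_E=H\sum_{k\in E}\chi(\cdot-k)$. Then $\int b_E\asymp\eta$. By Lemma 6.3, both $b_E$ and any sum of at most $N$ of the $g_I$ have squared seminorm at most $Cm^sH^2N\le C\eta^2$.

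Consider a linear estimator $\hat f$ with finite maximal risk. Put $u_I=g_I/\|g_I\|$ and $\Phi_I(y)=\langle\Phi(y),u_I\rangle$. The $u_I$ are orthonormal, and $\Phi_I(Y_1)$ is square integrable under every $f$ in the class. Call $I$ *active* if $\int\Phi_I\psi_I\ge\|g_I\|/2$.

Suppose first that at least $m/2$ cells are active. Take $f=f^{b_E}$ with $E\subset[2m,3m]$. Then $\mathcal Kf\ge c/m$ on $[m,2m]$. For an active cell, $\int\psi_I=0$ and the Cauchy-Schwarz inequality give
$$cH^2\le\Big(\int\Phi_I\psi_I\Big)^2\le\mathrm{Var}\,\Phi_I(Y_1)\int\frac{\psi_I^2}{\mathcal Kf}\le\frac{CH^2}m\,\mathrm{Var}\,\Phi_I(Y_1).$$
The risk at $f$ is therefore at least $cm^2/n\asymp m^{-s}$.

Otherwise, choose $N$ inactive cells, and let $E$ consist of the corresponding integers $x_I-1$. Put $f_\omega=f^{b_E}+\sum_I\omega_Ig_I$, summing over these cells only. These are densities of the class. The bias $\langle\mathbb E_{f_\omega}\hat f-f_\omega,u_I\rangle$ is affine in $\omega$, and the coefficient of $\omega_I$ is
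$$\int\Phi_I\psi_I-\|g_I\|<-\|g_I\|/2.$$
For uniformly distributed $\omega$, its mean square is thus at least $\|g_I\|^2/16$. Summing over the chosen cells, the risk at some $f_\omega$ is at least $cNH^2\asymp m^{-s}$. □

### 6.8. Proof of Theorem 3.3

Lemma 2.2 shows that $C^*$ is finite, and taking $f=f_*$ shows that it is positive. Put
$$A_1=\int_0^1\tfrac32\sqrt u\,(1-u^{s/2})du=\frac s{s+3},\qquad A_2=\int_0^1\tfrac32\sqrt u\,(u^{s/2}-u^s)du=\frac{3s}{(s+3)(2s+3)}.$$
For $\Delta,\mu>0$, a direct computation shows that
$$A_2c_*\mu\,m^{s+3/2}\sim n\Delta\quad\Longrightarrow\quad A_1c_*\mu\,m^{3/2}/n\sim Q_s(\Delta,\mu)\,n^{-2s/(2s+3)}.\tag{18}$$

**Upper bound.** Let $f^{(n)}$ be any sequence in $\mathcal F^s(D)$. This class is relatively compact in $\mathbb L^2$, so it suffices to treat a subsequence converging to some $f$. By the tail bound of Lemma 2.2, $f$ is a density and $\mu(f^{(n)})\to\mu:=\mu(f)$. Also $|f|_s^2\le D$.

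Fix $\Delta>D-|f|_s^2$ and choose integers $m$ as in (18). Let $\beta$ be the smallest multiple of $m^{-1/2}$ with $\beta\ge s/2$. Since each coefficient of $f^{(n)}$ converges, $\sum_{j\ge\sqrt m}j^sa_j^2(f^{(n)})\le\Delta$ for large $n$. The squared bias of $\hat f_{m,\beta}$ is then at most
$$\Delta m^{-s}\sim A_2c_*\mu\,m^{3/2}/n.$$
Write $(1-(j/m)^\beta)^2=\int_{j/m}^12\beta u^{\beta-1}(1-u^\beta)du$. The variance of $\hat f_{m,\beta}$ is therefore at most
$$\frac1{n_1}\Big(\Sigma_{\lceil\sqrt m\rceil}(f^{(n)})+\int_0^1\Sigma_{\lceil mu\rceil}(f^{(n)})\,2\beta u^{\beta-1}(1-u^\beta)du\Big).$$
By Proposition 3.1 and dominated convergence, this is equivalent to $(A_1-A_2)c_*\mu m^{3/2}/n$. With (12), (16) and (18), the risk of $\tilde f$ at $f^{(n)}$ is at most $(Q_s(\Delta,\mu)+o(1))n^{-2s/(2s+3)}$. Now let $\Delta$ decrease to $D-|f|_s^2$.

**Lower bound.** Mixing a density of the class with a small multiple of $f_*$ changes $|f|_s$ and $\mu(f)$ arbitrarily little. It is thus enough to obtain the constant $Q_s(\Delta,\mu(f_0))$ whenever $f_0$ is a density with $f_0\ge cf_*$ and $0<\Delta<D-|f_0|_s^2$. Let $q=\mathcal Kf_0$ and fix $\eta\in(0,1)$. Constants below may depend on all the fixed choices.

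*Step 1: local cosines.* We have $\int_0^\infty z^2q(z^2)dz=\mu(f_0)/3$. Hence we can choose finitely many disjoint intervals $I=[z_I^2,(z_I+\ell_I)^2]\subset(0,\infty)$ such that, with $p_I=\min_Ixq(x)$,
$$\mu:=3\sum_Ip_I\ell_I\ge(1-\eta)\mu(f_0).$$
Choose $m$ as in (18). For $i=(I,k)$ with $k\ge1$, let
$$\xi_i=\pi k/\ell_I,\qquad j_i=\xi_i^2/8,\qquad u_i=j_i/m.$$
We keep only the $O(\sqrt m)$ indices with $\eta\le u_i<1$. The functions
$$e_i(x)=\ell_I^{-1/2}x^{-1/4}\cos\big(\xi_i(\sqrt x-z_I)\big)\mathbf 1_I(x)$$
are orthonormal and uniformly bounded. So are their sine analogues $\bar e_i$. Choose smooth cutoffs $0\le\chi_I\le1$, supported inside $I$, with $\int\chi_Ie_i^2\ge1-\eta$ for every $k$. Set
$$\psi_i=(\chi_Ie_i)'/(2j_i),\qquad g_i=\mathcal B\psi_i=-x\psi_i'.$$
Both have zero integral. Differentiation gives $\psi_i=-(2j_ix)^{-1/2}\chi_I\bar e_i+O(1/m)$ and, for each integer $p\ge0$,
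$$\mathcal L^pg_i=(2j_i)^p\Big(\chi_Ie_i+\sum_{l=1}^{2p+2}\xi_i^{-l}(\alpha_le_i+\bar\alpha_l\bar e_i)\Big).\tag{19}$$
Here the bounded functions $\alpha_l,\bar\alpha_l$ depend on $I$ and $p$ but not on $k$.

For $2p\ge s$ and $g\in C_c^\infty$, Hölder's inequality gives $|g|_s^2\le\|g\|^{2-s/p}\|(\mathcal L/2)^pg\|^{s/p}$. Put $g_\theta=\sum_i\theta_ig_i$. From (19) and orthonormality, uniformly in $i$ and $\theta$,
$$|g_i|_s^2\le(1+o(1))j_i^s,\qquad\|g_\theta\|^2\le C\sum_i\theta_i^2,\qquad|g_\theta|_s^2\le Cm^s\sum_i\theta_i^2.\tag{20}$$

*Step 2: the prior.* Let
$$\sigma_i^2=2j_ip_I/n,\qquad\tau_i^2=\sigma_i^2(u_i^{-s/2}-1)=O(m^{-s-1/2}).$$
As $k=\ell_I\sqrt{8mu_i}/\pi$, Riemann sums give, for $F$ continuous on $[\eta,1]$,
$$\sum_i\sigma_i^2F(u_i)=\frac{c_*\mu\,m^{3/2}}n\Big(\int_\eta^1\tfrac32\sqrt u\,F(u)du+o(1)\Big).\tag{21}$$
Take $\theta_i=\tau_i\zeta_i$, where the $\zeta_i$ are i.i.d., centered and of variance one. Their density is smooth, is supported on a compact interval, and has Fisher information at most $1+\eta$. A smoothly truncated and rescaled Gaussian density has these properties.

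Set $f_\theta=f_0+g_\theta$. We have $\|g_\theta\|_\infty=O(m^{1/4-s/2})\to0$, and $f_0$ is bounded below on the intervals. So $f_\theta$ is a density for large $n$, and $\mathcal Kf_\theta\ge(1-o(1))q$ uniformly.

By (20), (21) and the choice of $m$,
$$\mathbb E|g_\theta|_s^2\le(1+o(1))\,m^s\sum_i\sigma_i^2(u_i^{s/2}-u_i^s)\le\Delta+o(1).$$
Let $\langle\cdot,\cdot\rangle_s$ be the bilinear form of $|\cdot|_s$, and let $G=(\langle g_i,g_{i'}\rangle_s)$. This matrix has size $O(\sqrt m)$, and $\|G\|_{\rm op}\le Cm^s$ by (20). Therefore
$$\mathrm{Var}\,|g_\theta|_s^2\le C\max_i\tau_i^4\,\mathrm{Tr}(G^2)=O(m^{-1/2}),$$
$$\mathbb E\langle f_0,g_\theta\rangle_s^2\le\max_i\tau_i^2\,\|G\|_{\rm op}|f_0|_s^2=O(m^{-1/2}).$$
Since $|f_0|_s^2+\Delta<D$, the prior probability of $\{f_\theta\in\mathcal F^s(D)\}$ tends to one.

*Step 3: the Bayes risk.* The $f_\theta$ form a compact convex set of squared diameter $O(m^{-s})$. Projecting an estimator on this set does not increase its loss at any $f_\theta$. By Step 2, $\mathcal R_n(\mathcal F^s(D))$ is thus at least the Bayes risk minus $o(m^{-s})$.

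The Fisher information of the sample for $\theta_i$ is
$$n\int\psi_i^2/\mathcal Kf_\theta\le(1+o(1))\,\frac n{2j_ip_I}=(1+o(1))\,\sigma_i^{-2}.$$
The derivative of $\langle f_\theta,e_i\rangle$ in $\theta_i$ is $\langle g_i,e_i\rangle\ge1-\eta-o(1)$. Apply Bessel's inequality, and then the van Trees inequality to each $\theta_i$ with the other coordinates fixed. The Bayes risk is at least
$$(1-o(1))\frac{(1-\eta)^2}{1+\eta}\sum_i\frac1{\sigma_i^{-2}+\tau_i^{-2}}=(1-o(1))\frac{(1-\eta)^2}{1+\eta}\sum_i\sigma_i^2(1-u_i^{s/2}).$$
Use (21) and (18), let $n\to\infty$, and then let $\eta\to0$. □

### 6.9. Proof of Proposition 4.1

Let $t\in S_m$ with $\|t\|=1$, and write $\rho=\rho_m$. In both models, $\Psi t$ is a fixed linear combination of the $t^{(k)}$ and $xt^{(k+1)}$, $0\le k\le r$. For $k=0$, (5) gives $t^2+(xt')^2\le6m^2$. For $k\ge1$, we use (6) together with $\rho\le m^2$ and $x\rho\le m$. This gives
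$$(\Psi t)^2\le Cm^2(1+\rho)^{r-1/2},\tag{22}$$
$$(\Psi t)^2\le Cm^2\big(1+(1+\rho)^{r-1}w_t\big),\qquad w_t=\sum_{k\le r+1}\rho^{-k}(t^{(k)})^2,\qquad\int w_t\le C.\tag{23}$$
The bound on $\|\Psi t\|_\infty$ follows from (22). The right side of (22) also bounds $\sum_{j<m}(\Psi\varphi_j)^2$. So, with $q=\mathcal Kf$, the variance of $\hat f_m$ is at most $Cm^2n^{-1}\int(1+\rho)^{r-1/2}q$.

*Model (4).* Since $T_1\ge V_1$ and $\mathbb EV_1^{1/2-r}<\infty$, the last integral is at most $Cm^{r-1/2}$. Moreover $q(x)\le\sup_{y\le x}f_V(y)\le C\min(1,x^{r-1})$. Thus $q(1+\rho)^{r-1}\le Cm^{r-1}$, and (23) gives $\mathbb E[(\Psi t)^2]\le Cm^{r+1}$.

*Model (3), $r\ge2$.* Here $q\le\mathbb EV_1^{-1}<\infty$ and $\int_0^\infty\rho^{r-1/2}=Cm^{2r-2}$. The variance is therefore at most $Cm^{2r}/n$. By (23), $\mathbb E[(\Psi t)^2]\le Cm^{2r}$.

*Model (3), $r=1$.* We have $\mathbb EW_1^{-1/2}\le2\mathbb EV_1^{-1/2}<\infty$, so the variance is at most $Cm^{5/2}/n$. Also
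$$q(x)=\mathbb E\big[(X_1+V_1)^{-1}\mathbf 1_{X_1+V_1>x}\big]\le x^{-1/4}\,\mathbb EV_1^{-3/4}.$$
Using (22) on $(0,1/m)$ and (23) on $[1/m,\infty)$, we get $\mathbb E[(\Psi t)^2]\le Cm^{9/4}$. □

### 6.10. Proof of Theorem 4.1

The upper bound in item 1 follows from Proposition 4.1 with $m\asymp n^{1/(s+\gamma)}$. In the regular cases, the lower bound is (15).

In the boundary case, take the single cell $I=[1/m,2/m]$, with
$$H=\eta m^{(1-s)/2},\qquad b=H\chi(m\,\cdot),\qquad f_0=f^b.$$
The function $\mathcal Kf_*$ is positive and nonincreasing, so $\mathcal Kf_0\ge\mathcal Kf_*/2\ge c$ on $I$. By (14),
$$\|g_I\|^2\asymp\eta^2m^{-s},\qquad\int\psi_I^2/\mathcal Kf_*\le C\eta^2m^{-s-2r},\tag{24}$$
with constants independent of $\eta$. Lemma 6.2 with $m=n^{1/(s+2r)}$ completes item 1.

For item 2, Proposition 4.1 shows that Lemma 6.1 applies with $a=2r+1$ once $\kappa$ is large enough. In the regular cases, take $m\asymp n^{1/(s+\gamma)}$. Then $\mathrm{pen}(m)=o(m^\gamma/n)$, because $\gamma'<\gamma$ and $2r+1<2\gamma$. In the boundary case, take $m\asymp(n/\log n)^{1/(s+2r)}$. Every term in (12) is then $O(m^{-s})$.

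For item 3, we use the two-point argument of Brown and Low (1996). Take $m=(n/\log n)^{1/(s+2r)}$ and $g_I$ as in (24). Since $s\ge1$, we have $H\le\eta$, so $f_1=f_*+g_I$ belongs to $\mathcal F^s(D)$ for small $\eta$. By (24), the likelihood ratio of the sample under $f_1$ with respect to $f_*$ has second moment at most $n^{C\eta^2}$ under $f_*$.

Let $\hat f$ be the given estimator and $A=\{\|\hat f-f_*\|\ge\|g_I\|/2\}$. Markov's inequality gives $\mathbb P_{f_*}(A)=O(n^{-a'})$, with $a'=a-s/(s+2r)>0$. Choose $\eta$ so that $C\eta^2<a'$. The Cauchy-Schwarz inequality then gives $\mathbb P_{f_1}(A)\to0$. Outside $A$, we have $\|\hat f-f_1\|\ge\|g_I\|/2$. The risk at $f_1$ is therefore at least $cm^{-s}$. □

## Appendix A. Three classical inequalities

Let $\zeta_1,\dots,\zeta_n$ be i.i.d. with $\mathbb E\zeta_1^2\le v$, and put $Z=n^{-1}\sum_i(\zeta_i-\mathbb E\zeta_i)$.

**Bernstein's inequality** (Massart (2007), Proposition 2.9). If $|\zeta_1|\le b$, then for all $z>0$,
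$$\mathbb P\Big(|Z|>\sqrt{2vz/n}+\frac{bz}{3n}\Big)\le2e^{-z}.$$

**Rosenthal's inequality** (Rosenthal (1970)). For a numerical constant $C$,
$$\mathbb EZ^6\le C\big((v/n)^3+n^{-5}\,\mathbb E\zeta_1^6\big).$$

**The van Trees inequality** (Gill and Levit (1995)). Consider a dominated model whose densities are positive and continuously differentiable in a real parameter $\theta$, with centered score and Fisher information $I(\theta)$. Let $\theta$ have a smooth, compactly supported prior density with finite Fisher information $I_0$. For any estimator $\hat T$ and real numbers $a,b$, under the joint law,
$$\mathbb E(\hat T-a\theta-b)^2\ge\frac{a^2}{\mathbb EI(\theta)+I_0}.$$
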